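# Exact Noise Sensitivity of Low-Rank Matrix Completion from $O(n)$ Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank matrix completion is used in collaborative filtering and link prediction, where a typical row has only a few observed entries. For rank $r\ge2$, the best accuracy with which a missing entry can be estimated from such sparse, noisy data has remained open. We determine it for $n\times n$ matrices with Gaussian factors, $cn$ random observations, and a noise level $\sigma$ that tends to zero at any rate, however slow. The optimal error divided by $\sigma$ converges to a Gaussian scale mixture, whose variance is the limit of a recursion on $r\times r$ information matrices. Above an explicit threshold in $c$, an explicit fraction of the entries have error of order $\sigma$ and the others cannot be estimated consistently. Below it, almost no entry can be estimated consistently.

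## 1. Introduction

Matrix completion predicts the missing entries of a table from a low-rank model. Its theory is well developed when the number of observations per row grows. Exact recovery is then possible [1], with the optimal order $n\log n$ of samples [2], and it is stable under noise [3]. With $n\operatorname{polylog}n$ samples, even the optimal limit law of the error in a single entry is known [4,5].

Much less is known with $cn$ samples, although this is the order of the number of parameters. Keshavan, Montanari and Oh [6] raised the question of the trade-off between accuracy and sample size in this regime. For bounded factors and entries fitted within $\Delta$, they bound the error by $\Delta+O(c^{-1/2}\log c)$, which does not vanish with $\Delta$. Király, Theran and Tomioka [7] asked which entries can be reconstructed, and how accurately. Error-minimizing estimates of single entries are known in rank one [8]. Without noise, a transition was conjectured in [7] at the point where the $(r+1)$-core of the observation graph reaches average degree $2r$. Peled [9] recently proved the analogous statement for the rank of the rigidity matrix.

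A rank computation does not settle the noisy problem. It leaves room for exponentially many completions, and it gives no noise tolerance that is independent of $n$. In this paper we find the exact limit law of the optimal error as $\sigma\to0$, with no relation imposed between $\sigma$ and $n$. We show that the posterior median attains it (Theorem 5). We also show that the entries which cannot be estimated to order $\sigma$ cannot be estimated to any vanishing accuracy (Theorem 3).

Noise-sensitivity transitions are known in compressed sensing [10,11], where the measurements are linear and dense. Here they are bilinear and sparse. The error at one row depends on the errors at its neighbors, so the variance remains random in the limit. Our results concern statistical optimality, and we make no claim about running time.

## 2. Estimation Model

Fix $r\ge2$ and $c>0$. Each of $n$ row vertices and $n$ column vertices carries an independent vector $x_v\sim\mathcal N(0,I_r)$. For a position $e=(i,j)$, let
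$$M_e=x_i^Tx_j,\qquad y_e=M_e+\sigma z_e,$$
where the $z_e$ are independent standard Gaussians. Write $Y_H=(y_e)_{e\in H}$. The bipartite graph $G$ contains each position independently with probability $c/n$, and an estimator $\widehat M$ is a function of $(G,Y_G)$.

We evaluate $\widehat M$ at an independent uniform position $e_0$, so that probabilities are expected fractions of entries. The event $e_0\in G$ has probability $c/n$ and is negligible. Throughout, $\sigma=\sigma_n\in(0,1]$ is **any** sequence tending to zero. Our results therefore also cover the limit $n\to\infty$ followed by $\sigma\to0$.

**The threshold.** Let $f_k(\lambda)=\mathbb P(\mathrm{Po}(\lambda)=k)$ and $F_k(\lambda)=\mathbb P(\mathrm{Po}(\lambda)\ge k)$. Call $p\in[0,1]$ a *fixed point* if $p=F_r(cp)$, and let $q=q(c)$ be the largest one. Put
$$\Psi(p)=cp^2-2rF_{r+1}(cp).$$

**Lemma 1.** *The equation $\lambda F_r(\lambda)=2rF_{r+1}(\lambda)$ has a unique positive solution $\lambda_*$. Let $c_r=\lambda_*/F_r(\lambda_*)$. If $c\le c_r$, every fixed point has $\Psi\le0$. If $c>c_r$, then $q$ is the only fixed point with $\Psi>0$, it is smooth in $c$, and*
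$$\frac{d}{dc}\Psi(q)=q^2,\qquad rf_r(cq)<F_r(cq).$$
*Moreover, $\Psi(q)\to0$ as $c\downarrow c_r$.*

*Proof.* Parametrize the positive fixed points by $\lambda=cp$. Then $c=c(\lambda):=\lambda/F_r$ and $\Psi=\psi(\lambda):=\lambda F_r-2rF_{r+1}$. Differentiation gives
$$\psi'=F_r-rf_r=F_r^2\,c'.$$
The ratio $F_r/f_r$ increases from $1$ to $\infty$, so these derivatives change sign once, from negative to positive. Since $\psi(0)=0$ and $\psi\to\infty$, the function $\psi$ has one positive zero $\lambda_*$ and is positive exactly beyond it. On $[\lambda_*,\infty)$ we have $c'>0$, and $c(\lambda)\to\infty$. All claims follow. ∎

The constant $c_r$ is the $r$-orientability threshold of random graphs. For example, $c_2\approx3.588$ and $c_3\approx5.755$ [9]. Set $\theta(c)=q^2$ for $c>c_r$, and $\theta(c)=0$ otherwise.

**Local structure.** The depth-$\ell$ neighborhood of a vertex consists of the edges with an endpoint at distance less than $\ell$ from it. Neighborhoods of finitely many uniform vertices of $G$ converge to those of independent Galton–Watson trees with $\mathrm{Po}(c)$ offspring and Gaussian marks $x_v$. Their sizes have bounded second moments, so Cauchy–Schwarz gives the following fact.

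**(N)** Any random vertex set of expected size at most $\varepsilon n$ has a depth-$\ell$ neighborhood of expected size $O_\ell(\sqrt\varepsilon\,n)$.

In a rooted tree, every vertex is *$0$-anchored*. A vertex is *$(\ell+1)$-anchored* if at least $r$ of its children are $\ell$-anchored, and *anchored* if it is $\ell$-anchored for all $\ell$. The root is $\ell$-anchored with probability $q_\ell$, where $q_0=1$ and $q_{\ell+1}=F_r(cq_\ell)$. Thus $q_\ell\downarrow q$.

A position $e$ is *$\ell$-anchored* if the depth-$\ell$ neighborhoods of its endpoints in $G-e$ are disjoint trees with $\ell$-anchored roots. Let $\mathcal A_\ell$ be this event for $e_0$, so that $\mathbb P(\mathcal A_\ell)\to q_\ell^2$.

**Information matrices.** For a set $H$ of positions, let $J_H$ be the Jacobian of $x\mapsto M_H$:
$$(J_H\delta)_{uv}=x_u^T\delta_v+x_v^T\delta_u.$$
Denote its almost sure rank by $\operatorname{rk}H$. For $\Lambda\succeq0$, let $Q(\Lambda,x)=\sup_w(2x^Tw-w^T\Lambda w)$. This equals $x^T\Lambda^{-1}x$ if $\Lambda\succ0$, and $\infty$ if $x\notin\operatorname{range}\Lambda$. We have
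$$\min_\delta\big[(s+x^T\delta)^2+\delta^T\Lambda\delta\big]=\frac{s^2}{1+Q(\Lambda,x)}.\tag{1}$$
On a tree, eliminating the descendants of $v$ from the quadratic form $t|\delta|^2+|J\delta|^2$ therefore gives the information matrix
$$\Lambda_v=tI_r+\sum_{u\text{ child of }v}\frac{x_ux_u^T}{1+Q(\Lambda_u,x_v)}=:\mathcal F_t(\{\Lambda_u\}).\tag{2}$$
This is the precision update of Gaussian belief propagation for the linearized model.

Let $\Lambda^{(\ell)}$ be the root matrix when $t=0$ and the vertices at depth $\ell$ are known exactly, meaning that $Q=0$ there. For two independent trees with root marks $x$ and $\hat x$, define
$$V_\ell=Q(\Lambda^{(\ell)},\hat x)+Q(\hat\Lambda^{(\ell)},x)\in(0,\infty].\tag{3}$$
The same formula defines $V_\ell(e)$ whenever the two neighborhoods of $e$ in $G-e$ are disjoint trees.

We use two almost sure facts repeatedly. Any $r$ distinct marks are linearly independent. Also, $Q(\Lambda_u,x_v)=\infty$ when $\Lambda_u$ is singular, because $x_v$ is independent of the subtree of $u$. In particular, $\Lambda^{(\ell)}\succ0$ exactly when the root is $\ell$-anchored.

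## 3. Limit of the Information Matrices

We first identify the limit of (3). The monotonicity and scaling properties below, and their use to prove convergence, follow Du, Ma, Wu, Kar and Moura [12].

**Property 1.** *The map $\mathcal F_t$ has the following properties.*

P 1.1: It is nondecreasing in each $\Lambda_u$, continuous along decreasing sequences, and bounded above by $tI_r+\sum_ux_ux_u^T$.

P 1.2: For $\alpha\ge1$, $\mathcal F_{\alpha t}(\{\alpha\Lambda_u\})\preceq\alpha\mathcal F_t(\{\Lambda_u\})$.

P 1.3: Let $\Lambda_{v\setminus u}$ be (2) without the term of $u$. Put $a_u=Q(\Lambda_u,x_v)$ and $b_u=Q(\Lambda_{v\setminus u},x_u)$. If $a_u<\infty$ and $\Lambda_{v\setminus u}\succ0$, then
$$\frac{x_u^T\Lambda_v^{-1}x_u}{1+a_u}=\frac{b_u}{1+a_u+b_u}.$$

The first two follow from the definition of $Q$, and the third is the Sherman–Morrison formula. We also use the Poisson identity: the expectation of a sum over the children of the root is $c$ times the expectation for one additional independent child.

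**Theorem 1.** *The matrices $\Lambda^{(\ell)}$ decrease to a solution $\Lambda$ of (2) with $t=0$, and $V_\ell$ increases to a limit $V$. The number $p=\mathbb P(\Lambda\succ0)$ is a fixed point, $\mathbb P(V<\infty)=p^2$, and*
$$c\,\mathbb E\frac1{1+V}=\Psi(p).\tag{4}$$

*Proof.* The convergence follows from P 1.1. The number $N$ of children with $\Lambda_u\succ0$ is $\mathrm{Po}(cp)$, and $\Lambda\succ0$ exactly when $N\ge r$. Hence $p=F_r(cp)$ and $\mathbb P(V<\infty)=p^2$.

Both $a_u$ and $b_u$ are finite exactly when $\Lambda_u\succ0$ and $N\ge r+1$. Expanding $r=\operatorname{tr}(\Lambda^{-1}\Lambda)$ by P 1.3 gives
$$r\,\mathbf 1\{N\ge r+1\}=\sum_{u:\,a_u+b_u<\infty}\frac{b_u}{1+a_u+b_u}.$$
Take expectations and use the symmetry between the two trees in (3):
$$rF_{r+1}(cp)=\frac c2\,\mathbb E\Big[\frac V{1+V};\,V<\infty\Big].$$
This is (4). ∎

To find which fixed point occurs, we need the rank of $J_G$. The next lemma adapts the arguments of Bordenave, Lelarge and Salez [13] and of Peled [9].

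**Lemma 2.** *The ratio $\mathbb E\operatorname{rk}G/n$ tends to $c$ if $c\le c_r$, and to $c-\Psi(q)$ if $c>c_r$.*

*Proof.* If $H\subseteq G$ meets $n_H$ vertices, then $\operatorname{rk}G\le|G|-|H|+rn_H$. Take $H$ to be the set of $\ell$-anchored edges, and let $n\to\infty$ and then $\ell\to\infty$. Then $\mathbb E|H|/n\to cq^2$ and $\mathbb En_H/n\to2F_{r+1}(cq)$. Together with $\operatorname{rk}G\le|G|$, this proves the upper bound.

For the lower bound, take $t>0$ and iterate (2) from $tI_r$. By P 1.1 the iterates increase to a solution $\Lambda(t)$. By P 1.2, $t\Lambda(t)^{-1}$ decreases to a matrix $P\succeq0$ as $t\downarrow0$. Now
$$\dim\ker J_G\le t\operatorname{tr}(tI+J_G^TJ_G)^{-1}.$$
Deleting the edges outside the depth-$\ell$ neighborhood of a vertex increases its diagonal block in this inverse. Letting $n\to\infty$, $\ell\to\infty$ and $t\downarrow0$ in turn gives
$$\liminf\mathbb E\operatorname{rk}G/n\ge2r-2\,\mathbb E\operatorname{tr}P.$$

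Let $\pi=\mathbb P(P=0)$, and let $N\sim\mathrm{Po}(c\pi)$ count the children with $P_u=0$. Put $\alpha_u=\lim ta_u$ and $\beta_u=\lim tb_u$. Almost surely, $\alpha_u=0$ exactly when $P_u=0$. These are the children whose coefficients diverge in
$$\Lambda(t)/t=I_r+\sum_u\frac{x_ux_u^T}{t+ta_u}.$$
Hence $P$ is supported on the orthogonal complement of their marks, which has dimension $(r-N)_+$. On that subspace, $P$ is the inverse of the compression of $I_r+\sum_{\alpha_u>0}x_ux_u^T/\alpha_u$. It follows that $\pi=F_r(c\pi)$ and, by P 1.3,
$$\operatorname{tr}P=(r-N)_+-\sum_{u:\,\alpha_u>0}\frac{\beta_u}{\alpha_u+\beta_u}.$$

By the Poisson identity and symmetry, the sum has expectation $c(1-\pi)^2/2$. Also,
$$\mathbb E(r-N)_+=r-rF_{r+1}(c\pi)-c\pi(1-\pi).$$
Thus $2r-2\mathbb E\operatorname{tr}P=c-\Psi(\pi)$, and Lemma 1 finishes the proof. ∎

Say that $H$ *spans* $e$ if $\operatorname{rk}(H+e)=\operatorname{rk}(H-e)$. Let $\mathcal C$ be the event that $G$ spans $e_0$.

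**Theorem 2.** *For every $c$, $\mathbb P(V<\infty)=\theta(c)$. For $c\ne c_r$, also $\mathbb P(\mathcal C)\to\theta(c)$.*

*Proof.* If $c\le c_r$, then (4) and Lemma 1 force $V=\infty$. Let $c>c_r$. The trace of the projection onto $(\operatorname{range}J_G)^\perp$ is
$$|G|-\operatorname{rk}G=\sum_{e\in G}\min_\delta|\mathbf 1_e-J_G\delta|^2,$$
where $\mathbf 1_e$ is a coordinate vector. Each term is at most $1$. When the neighborhoods of $e$ are disjoint trees, restrict $\delta$ to their vertices of depth less than $\ell$. By (1), the term is then at most $1/(1+V_\ell(e))$. Lemma 2 and (4) give $\Psi(q)\le\Psi(p)$, so $p=q$.

Finally, the derivative of $\mathbb E\operatorname{rk}G/n$ in $c$ is $1-\mathbb P(\mathcal C)$, which is nonincreasing. Derivatives of convergent concave functions converge wherever the limit is differentiable. The second claim therefore follows from Lemmas 1 and 2. ∎

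We record a consequence for the *core* $K$ of $G$, the largest subgraph of minimum degree at least $r+1$. Let $\mathcal K$ be the event that $e_0$ lies in the core of $G+e_0$. A linear dependence among rows of $J$ gives, at each vertex, a dependence among the marks of its neighbors. Its support thus has minimum degree at least $r+1$, so $\mathcal C\subseteq\mathcal K$. Also $\mathbb P(\mathcal K\setminus\mathcal A_\ell)\to0$. For $c>c_r$ we obtain
$$\mathbb P(\mathcal K)\to q^2,\qquad\mathbb P(\mathcal A_\ell\setminus\mathcal C)\to q_\ell^2-q^2.\tag{5}$$

By (5) and (N), the pair $(G,K)$ converges locally to the tree with its core, which consists of the edges whose removal leaves both endpoints anchored. The root belongs to that core exactly when it has at least $r+1$ anchored children. In particular,
$$\mathbb En_K/n\to2F_{r+1}(cq).\tag{6}$$

## 4. Information Carried by an Entry

We next connect the rank with noisy data, uniformly in the noise level. Let $L=\log(1/\sigma)$. For a deterministic set $H$, let $\mathcal I(H)$ be the mutual information between $x$ and $Y_H$. We write $h$ for differential entropy.

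**Lemma 3.** *There is a constant $C_0=C_0(r)$ such that, for every $H$ and every $\sigma\in(0,1]$,*
$$|\mathcal I(H)-L\operatorname{rk}H|\le C_0|H|.$$

The lower bound uses the integrality of a determinant, in the manner of Lück [14]. The upper bound uses Vitushkin's method of counting grid cubes (see [15]).

*Proof.* Put $m=|H|$ and $\rho=\operatorname{rk}H$.

*Lower bound.* Choose a set $S$ of $\rho$ positions and a set $R$ of $\rho$ scalar coordinates such that $D=\det(\partial M_S/\partial x_R)$ is a nonzero polynomial. Given the other coordinates, each value of $M_S$ has at most $2^\rho$ regular preimages, by Bézout's theorem. Changing variables,
$$h(Y_S)\ge h(M_S\mid x_{R^c})\ge h(x_R)+\mathbb E\log|D|-\rho\log2.$$

A standard Gaussian $g$ has density below $1/2$, so $\mathbb E\log|g-a|\ge-1$ for all $a\in\mathbb C$. Factor $D$ in one variable, apply this inequality, and repeat with the leading coefficient. The process ends at a nonzero integer. Each row of $J$ is linear in $2r$ variables, so the degrees of $D$ in the individual variables sum to at most $2r\rho$. Hence $\mathbb E\log|D|\ge-2r\rho$. Since $h(x_R)=h(z_S)$,
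$$\mathcal I(H)\ge h(Y_S)-h(\sigma z_S)\ge\rho L-(2r+1)\rho.$$

*Upper bound.* Let $\mathcal Z\subseteq\mathbb R^m$ be the image of $x\mapsto M_H$. By Sard's theorem, its projection on any set of more than $\rho$ coordinates has measure zero. Hence there is $\omega\in[0,1]^m$ such that $\mathcal Z$ avoids all faces of codimension greater than $\rho$ of the grid with vertices $\sigma(\omega+\mathbb Z^m)$.

We encode each closed grid cube that meets $\mathcal Z$. Choose a face $\varphi$ of the cube of least dimension that meets $\mathcal Z$. Its affine hull fixes the coordinates in a set $S$, with $|S|\le\rho$, at values $\sigma(\omega_e+k_e)$. The preimage of this hull is defined by quadratic equations in at most $2rm$ variables. By Milnor's bound [16], a real zero set of quadratics in $N$ variables has at most $3^N$ connected components.

Take a component whose image meets $\varphi$. That image is connected and avoids the relative boundary of $\varphi$, so it lies in the relative interior. Thus $S$, $k_S$ and the component determine $\varphi$. Another $|S|$ bits determine the cube.

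For the cube containing $M_H$, we have $\sigma|k_e|\le|M_e|+2$. Code each $k_e$ with weights $e^{-\sigma|k|}$, whose sum is at most $3/\sigma$. The entropy of this random cube is then at most
$$\rho\log(3/\sigma)+\sum_{e\in H}\mathbb E(|M_e|+2)+O(m)=\rho L+O(m).$$
Given the cube, each $M_e$ has variance at most $\sigma^2$, so the remaining mutual information is at most $\frac m2\log2$. ∎

The information added by one position is
$$\iota_e(H)=\mathcal I(H+e)-\mathcal I(H-e)=h(y_e\mid Y_{H-e})-h(\sigma z_e).$$
It is nonincreasing in $H$ and lies in $[0,L+C_1]$, where $C_1=\frac12\log(1+r)$. Put $\iota=\iota_{e_0}(G)$, which is a function of the graph and the position.

**Lemma 4.** *For $c\ne c_r$,*
$$\lim_{B\to\infty}\limsup_n\big[\mathbb P(\mathcal C,\ \iota>B)+\mathbb P(\mathcal C^c,\ \iota<L-B)\big]=0.$$
*The same holds if $c$ is replaced by a sequence $c_n\to c$.*

*Proof.* Give the positions independent uniform labels in $[0,n]$, and let $G_s$ contain those with label at most $s$. Let $\mathcal C_s$ be the event that $G_s$ spans $e_0$. Fix a small $\gamma>0$.

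First let $S$ consist of the positions in $G_c\setminus G_{c-\gamma}$ that are spanned by $G_{c-\gamma}$. The chain rule and Lemma 3 give
$$\sum_{e\in S}\iota_e(G_c)\le\mathcal I(G_{c-\gamma}\cup S)-\mathcal I(G_{c-\gamma})\le2C_0|G_c|.$$
Neither $\iota_e$ nor the spanning of $e$ depends on the label of $e$. Taking expectations yields $\mathbb E[\iota;\mathcal C_{c-\gamma}]\le2C_0c/\gamma$.

Next let $S$ consist of the positions in $G_{c+\gamma}\setminus G_c$ that are not spanned by $G_{c+\gamma}$. Adding them to $G_c$ raises the rank by $|S|$, so
$$\sum_{e\in S}\iota_e(G_c)\ge\mathcal I(G_c\cup S)-\mathcal I(G_c)\ge|S|L-2C_0|G_{c+\gamma}|.$$
Hence $\mathbb E[L+C_1-\iota;\mathcal C_{c+\gamma}^c]\le C_1+2C_0(c+\gamma)/\gamma$.

Apply Markov's inequality to both bounds. By Theorem 2,
$$\mathbb P(\mathcal C_{c+\gamma}\setminus\mathcal C_{c-\gamma})\to\theta(c+\gamma)-\theta(c-\gamma),$$
which tends to zero with $\gamma$. Monotonicity of $\mathcal C_s$ gives the same conclusion for $c_n\to c$. ∎

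**Theorem 3.** *Let $c\ne c_r$ and $\eta_n\to0$. Every sequence of estimators satisfies*
$$\mathbb P\big(\mathcal C^c,\ |\widehat M_{e_0}-M_{e_0}|\le\eta_n\big)\to0.$$
*Thus at most a fraction $\theta(c)$ of the entries can be estimated consistently.*

*Proof.* Fix a graph and a position $e_0\notin G$ with $\iota\ge L-B$, so that $h(y_{e_0}\mid Y_G)\ge-B$. Put $\eta'=\eta_n+\sqrt\sigma$, and let $w$ be the probability that $|y_{e_0}-\widehat M_{e_0}|\le\eta'$. Conditioning on whether this event occurs gives
$$-B\le\log2+w\log(2\eta')+\frac{1-w}2\log\frac{2\pi e(r+1)}{1-w}.$$
Therefore $w\le(B+O(1))/\log(1/\eta')\to0$. Since $|y_{e_0}-M_{e_0}|\le\sqrt\sigma$ with probability tending to one, Lemma 4 proves the claim. ∎

On $\mathcal C$, Lemma 4 confines the entry to a bounded list of intervals of length $\sigma$. These intervals could still be far apart, and the next section rules this out.

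## 5. Stability of the Posterior

Assume $c>c_r$. Let $x'$ be a draw from the posterior given $(G,Y_G)$, and let $M'$ be its matrix. The triple $(x',G,Y_G)$ has the same law as $(x,G,Y_G)$. In particular, $x'$ is standard Gaussian given $G$, and $M'_e-M_e=O_P(\sigma)$ on an observed edge.

We say that quantities indexed by vertices, edges or paths are *typically $O(\sigma)$* if
$$\lim_{B\to\infty}\limsup_n\frac1n\,\mathbb E\#\{\text{indices at which the norm exceeds }B\sigma\}=0.$$
*Typically bounded* is defined in the same way. By (N), both properties survive taking maxima over neighborhoods of fixed depth. For a set $T$ of $r$ vertices, $X_T$ denotes the matrix with rows $x_v^T$, $v\in T$.

**Lemma 5.** *Over the paths of length three in $K$, with end vertices $a$ and $b$, the differences $M'_{ab}-M_{ab}$ are typically $O(\sigma)$.*

We delete two vertices and use their marks to test the list. Deleting a vertex to pass from local to global uniqueness is a device from rigidity theory [17].

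*Proof.* Each such path extends to a configuration of core edges
$$\{(i,j)\}\cup(\{i\}\times T)\cup(S\times\{j\}),$$
where $S\not\ni i$ is a set of $r$ rows, $T\not\ni j$ is a set of $r$ columns, and $(a,b)\in S\times T$. There are $O(n^{2r+2})$ possible configurations, each present in $G$ with probability $(c/n)^{2r+1}$. Condition on one being present. It suffices to show that $M'_{ST}-M_{ST}=O_P(\sigma)$ on the event that it lies in $K$.

Let $G^-$ be $G$ without $i$ and $j$. Its law is unaffected by the conditioning. On the event in question, up to probability $o(1)$, every position of $S\times T$ is $\ell$-anchored in $G^-$. Fix $\varepsilon>0$. By (5) and Lemma 4, there is $B$ such that, outside an event of probability $\varepsilon+o(1)$, all these positions have $\iota_e(G^-)\le B$.

For such a graph, the entropy of $\lfloor M_e/\sigma\rfloor$ given $Y_{G^-}$ is at most $B+O(1)$. Indeed, this integer differs from $\lfloor y_e/\sigma\rfloor$ by at most $|z_e|+1$. So the block $W=M_{ST}$, rounded down to multiples of $\sigma$, has conditional entropy at most a constant $B'$.

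Let $\mathcal L$ be the list of rounded values with conditional probability at least $e^{-B'/\varepsilon}$. It has at most $e^{B'/\varepsilon}$ members. By Markov's inequality, it contains the rounding of $W$ with probability at least $1-\varepsilon$. By equality of laws, the same holds for the rounding $\widetilde W$ of $W'=M'_{ST}$.

Both matrices have rank $r$, so
$$M_{ij}=M_{iT}W^{-1}M_{Sj},\qquad M'_{ij}=M'_{iT}W'^{-1}M'_{Sj}.$$
The entries $M_{ij}$, $M_{iT}$ and $M_{Sj}$ are at observed positions, and all factors here are bounded in probability. Therefore
$$x_i^T\Delta(\widetilde W)\,x_j=O_P(\sigma),\qquad\text{where }\Delta(U)=X_T^TU^{-1}X_S-I_r.\tag{7}$$

The list $\mathcal L$ and the matrices $X_S,X_T$ are jointly independent of $(x_i,x_j)$. For a fixed matrix $\Delta$ and independent standard Gaussians $g_1,g_2$,
$$\mathbb P\big(|x_i^T\Delta x_j|<\kappa\|\Delta\|\big)\le\mathbb P(|g_1g_2|<\kappa).$$
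Choose $\kappa>0$ so that the right side is at most $\varepsilon e^{-B'/\varepsilon}$, and take a union bound over the invertible members of $\mathcal L$. Outside a further event of probability $\varepsilon$, (7) gives $\Delta(\widetilde W)=O_P(\sigma)$. Since $W=X_SX_T^T$,
$$\widetilde W^{-1}-W^{-1}=X_T^{-T}\Delta(\widetilde W)X_S^{-1}=O_P(\sigma).$$
Hence $W'-W=O_P(\sigma)$. As $\varepsilon$ was arbitrary, the lemma follows. ∎

To join these local estimates, we use the sprinkling argument of Luczak and McDiarmid [18].

**Lemma 6.** *For every $\varepsilon>0$ there is $\delta>0$ such that, with probability at least $1-\varepsilon$ for large $n$, every partition of the vertices of $K$ into two parts of size at least $\varepsilon n$ has at least $\delta n$ crossing edges.*

*Proof.* Write $G=G_1\cup G_2$, where the two graphs are independent, $G_1$ has parameter $c-\gamma>c_r$, and $G_2$ has edge probability at least $\gamma/n$. Let $K_1\subseteq K$ be the core of $G_1$. By (6) and (N), we can choose $\gamma,\kappa>0$ so that, with probability at least $1-\varepsilon/2$, both of the following hold:

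- $n_K-n_{K_1}\le\varepsilon n/2$;
- any $\kappa n$ vertices meet fewer than $\varepsilon n/2$ edges of $G_1$.

Take $\delta\le\varepsilon/2$. A violating partition restricts to a partition of $K_1$ with parts of size at least $\varepsilon n/2$. The minimum degree is at least $3$, so each part contains at least $\varepsilon n/2$ edges. It therefore contains at least $\kappa n$ rows and $\kappa n$ columns. If $\delta\le\gamma\kappa^2/2$, the probability that $G_2$ has fewer than $\delta n$ edges across a given such partition is at most $e^{-\gamma\kappa^2n/8}$. All these edges belong to $K$.

A partition of $K_1$ is determined by its crossing edges and one bit for each component. Each component contains a cycle, and the expected number of cycles of any fixed length is bounded. So there are $o_P(n)$ components. With high probability $|G_1|\le2cn$, and the number of partitions to consider is $\exp(O(\delta\log(1/\delta))n+o(n))$. For small $\delta$, a union bound completes the proof. ∎

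For an invertible matrix $A$, put $\bar x_v=Ax'_v$ on rows and $\bar x_v=A^{-T}x'_v$ on columns. This change of basis preserves $M'$.

**Theorem 4.** *For every $\varepsilon>0$ there is $B$ such that, with probability at least $1-\varepsilon$ for large $n$, some $A$ gives $|\bar x_v-x_v|\le B\sigma$ at all but $\varepsilon n$ vertices of $K$. Moreover, $M'_{e_0}-M_{e_0}=O_P(\sigma)$ on $\mathcal K$.*

*Proof.* For each core row $i$, let $T$ consist of its first $r$ core neighbors, and set $A_i=X_T^{-1}X'_T$. Give each core column the matrix of its first core neighbor. The matrices $A_v^{\pm1}$ are typically bounded, as are $X_T^{\pm1}$ and $X_T'^{\pm1}$ for the sets used below.

For any row $a$,
$$X_T(A_ix'_a-x_a)=(M'_{ab}-M_{ab})_{b\in T}.$$
By Lemma 5 and the bound on observed edges, $A_ix'_a-x_a$ is typically $O(\sigma)$ for the rows $a$ within distance two of $i$ in $K$. Apply this to $r$ core neighbors $a$ of a column $j$. It shows that the matrices $A_i$ of the core neighbors of $j$ typically agree to $O(\sigma)$. It also shows that
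$$x_a^TA_j^{-T}x'_j=M'_{aj}+O(\sigma)=x_a^Tx_j+O(\sigma)$$
typically holds for these $r$ rows. Thus the following are all typically $O(\sigma)$:
$$A_u-A_v\ \ (uv\in K),\qquad A_ix'_i-x_i,\qquad A_j^{-T}x'_j-x_j.\tag{8}$$

Apply Lemma 6 with a small $\varepsilon'$, obtaining $\delta$. Let $\phi(v)$ be one entry of $A_v/\sigma$, and let $m$ be its median over the core. Choose $B_1$ so that, with probability at least $1-\varepsilon'$, all but $\delta n/2$ core edges satisfy $|\phi(u)-\phi(v)|\le B_1$. Call these edges good.

Suppose that $\varepsilon'n$ vertices have $\phi>m+s$. Then every level between $m$ and $m+s$ is crossed by at least $\delta n/2$ good edges. Integrating over the levels gives $s\delta n/2\le B_1|G|$, so $s$ is bounded. The lower tail is treated in the same way. Hence all but $2r^2\varepsilon'n$ of the matrices $A_v$ lie within $O(\sigma)$ of one another.

Discard also the few vertices at which $x'_v$, $A_v^{\pm1}$, or the vertex error in (8) divided by $\sigma$ is large. Take $A$ to be any remaining $A_v$, or $I_r$ if none remains. This proves the first claim.

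For the second claim, explore the limiting tree from an anchored root. Stop at a vertex with at least $r+1$ anchored children, since it is in the core. Otherwise continue to its $r$ anchored children. This is a branching process with mean $rf_r(cq)/F_r(cq)$, so it dies out by Lemma 1.

By local convergence and (N), the following therefore holds on $\mathcal K$ outside an event of arbitrarily small probability. Both endpoints of $e_0$ are reached in a bounded number of steps from core vertices with $\bar x_v-x_v=O(\sigma)$. Each step adds a vertex $v$ with a set $T$ of $r$ neighbors already reached, and the steps depend only on the graph. Since
$$\bar X_T\bar x_v=X_Tx_v+O_P(\sigma),\qquad\bar X_T=X_T+O_P(\sigma),$$
we get $\bar x_v=x_v+O_P(\sigma)$ at each step. Taking the inner product at the two endpoints proves the claim. ∎

## 6. Convergence of the Estimation Error

It remains to find the exact law. We give the estimator side information under which the error is Gaussian. We then use (4) to show that this information is asymptotically useless. A comparison of this kind underlies the Maxwell construction in coding theory [19].

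Let $\mathcal D=(e_0,G-e_0,Y_{G-e_0})$ denote the data without the entry $e_0$. Below, $g,g_1,g_2$ are standard Gaussians independent of everything else.

**Lemma 7.** *Fix $\ell\ge1$. There are side information $\mathcal S\supseteq\mathcal D$, functions $\mu$ and $\widetilde V$ of $\mathcal S$, and a variable $M^\circ$ such that, on $\mathcal A_\ell$,*
$$\widetilde V=V_\ell(e_0)+o_P(1),\qquad M^\circ=M_{e_0}+o_P(\sigma),$$
*and the conditional law of $(M^\circ,y_{e_0})$ given $\mathcal S$ is within $o_P(1)$, in total variation, of the law of*
$$\big(\mu+\sigma\widetilde V^{1/2}g_1,\ \ \mu+\sigma\widetilde V^{1/2}g_1+\sigma g_2\big).$$

*Proof.* By tightness, we may fix the shapes of the two trees. Call a vertex at depth $d$ *firm* if it is $(\ell-d)$-anchored. Let $U$ consist of the vertices of depth less than $\ell$ whose whole path to the root is firm. Let $N$ be the set of tree vertices that are not firm, and $R$ the set of the remaining tree vertices. Let $E_N$ be the set of edges meeting $N$, and $E_U$ the set of the other tree edges meeting $U$.

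Put $\tau=\sigma^{3/4}$. The side information consists of $\mathcal D$, all marks outside $U\cup N$, the noiseless entries $M_{E_N}$, and
$$\tilde x_U=x_U+\tau\xi,$$
where $\xi$ is a fresh standard Gaussian vector. Every observed edge outside $E_U$ then has a known noiseless value, so its observation adds only independent noise.

We claim that $(x_U,x_R,M_{E_N})$ has a density. Assign to each $u\in N$ its parent edge and its edges to firm children. These are at most $r$ edges, and each edge of $E_N$ is assigned once. Ordered by depth, the Jacobian of $M_{E_N}$ in $x_N$ is block triangular, and its diagonal blocks almost surely have full row rank. This proves the claim.

The density depends only on the shapes, and translation is continuous in $L^1$. Hence, at a cost of $o(1)$ in total variation, we may take $\xi$ to be independent of $(\tilde x_U,x_R,M_{E_N})$.

Put $\delta=-\tau\xi/\sigma$. Let tildes denote evaluation with $\tilde x_U$ in place of $x_U$, and restrict the Jacobians to the columns of $U$. For $e\in E_U+e_0$,
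$$\frac{y_e-\widetilde M_e}\sigma=(\widetilde J\delta)_e+z_e+O\Big(\frac{\tau^2|\xi|^2}{\sigma}\Big).$$
Since $\tau^2/\sigma\to0$, dropping the last term costs $o(1)$ in total variation. What remains is a linear Gaussian model with prior precision $t=\sigma^2/\tau^2\to0$.

In that model, $M^\circ=\widetilde M_{e_0}+\sigma(\widetilde J\delta)_{e_0}$ is Gaussian given $\mathcal S$. Let $\mu$ be its mean. Its variance is $\sigma^2\widetilde V$, where
$$\widetilde V=\widetilde J_{e_0}\big(tI+\widetilde J_{E_U}^T\widetilde J_{E_U}\big)^{-1}\widetilde J_{e_0}^T.$$
At $t=0$ and $\tilde x_U=x_U$, elimination by (1) shows that the matrix is invertible and that this expression is $V_\ell(e_0)$. Continuity gives $\widetilde V=V_\ell(e_0)+o_P(1)$. Finally, $M^\circ-M_{e_0}=O_P(\tau^2)=o_P(\sigma)$. ∎

Next suppose that $y_{e_0}$ is observed as well, and consider how well it can be denoised without side information. Put $\zeta(u)=\mathbb E[z_{e_0}\mid\mathcal D,\ y_{e_0}=u]$.

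**Lemma 8.** *For $c>c_r$,*
$$\limsup_n\mathbb E\big[(z_{e_0}-\zeta(y_{e_0}))^2;\mathcal K\big]\le q^2-\mathbb E\frac1{1+V}.$$

*Proof.* Restrict all vectors to the edges of $K$, and let $d=z-\mathbb E[z\mid G,Y_G]$. The expectation on the left equals $\mathbb E|d|^2/(cn)$. By (4), (6) and Theorem 2, it suffices to prove that $\mathbb E|d|^2\le r\,\mathbb En_K+o(n)$.

For a set $S$ of core edges, let $\mathcal W_S=\operatorname{range}J_K+\mathbb R^S$. We first show that, for every $\varepsilon>0$,
$$\mathbb E\min_{|S|\le\varepsilon n}\operatorname{dist}(d,\mathcal W_S)^2=o(n).\tag{9}$$
Take $k$ independent posterior draws $M^1,\dots,M^k$. The average of the vectors $(M^a-M)/\sigma$ differs from $d$ by at most $cn/k$ in mean squared norm.

Align each draw by Theorem 4, and put $\delta^a=(\bar x^a-x)/\sigma$. By (N), with probability arbitrarily close to one, all the $\delta^a$ are bounded at the endpoints of every core edge outside one set $S$ of size at most $\varepsilon n$. On those edges,
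$$\frac{M^a_{uv}-M_{uv}}\sigma=(J_K\delta^a)_{uv}+\sigma(\delta^a_u)^T\delta^a_v=(J_K\delta^a)_{uv}+o(1).$$
The exceptional event makes an arbitrarily small contribution relative to $n$, because $\mathbb E|d|^4=O(n^2)$. As $k$ is arbitrary, (9) follows.

Let $\Gamma$ be the largest norm of a projection of $z$ onto some $\mathcal W_S$ with $|S|\le\varepsilon n$. These subspaces depend only on $(G,x)$, and their dimensions are at most $rn_K+\varepsilon n$. The logarithm of their number has expectation $O(\varepsilon\log(1/\varepsilon))n$. Gaussian concentration and a union bound give
$$\mathbb E\Gamma^2\le r\,\mathbb En_K+O\big(\sqrt{\varepsilon\log(1/\varepsilon)}\big)n.$$
Orthogonality of conditional expectation and (9) now yield
$$\mathbb E|d|^2=\mathbb E\langle z,d\rangle\le\mathbb E[\Gamma|d|]+o(n)\le\tfrac12\mathbb E\Gamma^2+\tfrac12\mathbb E|d|^2+o(n).$$
Letting $\varepsilon\to0$ completes the proof. ∎

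**Theorem 5.** *Let $r\ge2$, $c>0$ and $\sigma_n\to0$, and let $V$ be the limit in Theorem 1. For every $s>0$,*
$$\lim_{n\to\infty}\ \sup_{\widehat M}\ \mathbb P\big(|\widehat M_{e_0}-M_{e_0}|\le s\sigma_n\big)=\mathbb P\big(\sqrt V\,|g|\le s\big).\tag{10}$$
*The entrywise posterior median attains this limit for all $s$ simultaneously. As $s\to\infty$, the right side tends to $\theta(c)$.*

*Proof.* The last statement is Theorem 2. We first prove the others for $c>c_r$.

*Upper bound.* By Theorem 3, we may restrict to $\mathcal C$, and hence to $\mathcal A_\ell$. Among intervals of a given length, a Gaussian law gives the most mass to the one centered at its mean. Lemma 7 therefore bounds the upper limit in (10) by $\mathbb P(\sqrt{V_\ell}\,|g|\le s)$. Let $\ell\to\infty$.

*The function $\zeta$ is asymptotically affine.* Put
$$\zeta_\ell=\frac{y_{e_0}-\mu}{\sigma(1+\widetilde V)}.$$
By Lemma 7, $z_{e_0}=(y_{e_0}-M^\circ)/\sigma+o_P(1)$ on $\mathcal A_\ell$. Given $(\mathcal S,y_{e_0})$, the law of $(y_{e_0}-M^\circ)/\sigma$ is close in total variation to $\mathcal N(\zeta_\ell,\widetilde V/(1+\widetilde V))$.

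As $B\to\infty$, uniformly in $v\in[0,1]$ and $b\in\mathbb R$,
$$\mathbb E\min\{(\sqrt v\,g+b)^2,B^2\}\ge v+\min\{b^2,1\}-o(1).$$
This is direct for $|b|\le1$, and the left side is nondecreasing in $|b|$. Apply it to the truncated loss, which is bounded and Lipschitz. Letting $n\to\infty$ and then $B\to\infty$, we obtain
$$\mathbb E\big[(z_{e_0}-\zeta(y_{e_0}))^2;\mathcal K\big]\ge q^2-\mathbb E\frac1{1+V_\ell}+\epsilon_{n,\ell}-o(1),$$
where
$$\epsilon_{n,\ell}=\mathbb E\big[\min\{(\zeta(y_{e_0})-\zeta_\ell)^2,1\};\ \mathcal K\cap\mathcal A_\ell\big].$$
Comparison with Lemma 8 gives $\lim_\ell\limsup_n\epsilon_{n,\ell}=0$.

Now let $\ell=\ell_n\to\infty$ slowly enough that Lemma 7, the local approximations, and $\epsilon_{n,\ell}\to0$ all remain valid. Work on $\mathcal K$, which is determined by $\mathcal D$. By (5) and Theorem 2, the conditional law of $\widetilde V$ on $\mathcal K$ converges to that of $V$ on $\{V<\infty\}$. In particular, $\widetilde V$ is tight.

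Given $\mathcal S$, the law of $(y_{e_0}-\mu)/\sigma$ is close to $\mathcal N(0,1+\widetilde V)$. It follows that, in probability,
$$\zeta(\mu+\sigma u)-\frac u{1+\widetilde V}\longrightarrow0\tag{11}$$
in Lebesgue measure on each bounded interval of $u$.

*The data determine $\mu$.* Draw a conditionally independent copy of $(x,\mathcal S)$ given $\mathcal D$, and mark its variables with primes. By Theorem 4 and Lemma 7,
$$w:=\frac{\mu'-\mu}\sigma=\frac{\mu'-M'_{e_0}}\sigma+\frac{M'_{e_0}-M_{e_0}}\sigma+\frac{M_{e_0}-\mu}\sigma$$
is tight. The function $\zeta$ depends only on $\mathcal D$, so both copies satisfy (11) with the same $\zeta$. Hence the affine function
$$u\mapsto\frac u{1+\widetilde V}-\frac{u-w}{1+\widetilde V'}$$
tends to zero in measure on $[-1,1]$, in probability. Its constant term must then tend to zero, so $w=o_P(1)$.

*The posterior median.* Let $F_{\mathcal D}$ be the posterior distribution function of $M_{e_0}$, and let $\Phi$ be the standard normal distribution function. For $\varepsilon>0$, Lemma 7 applied to the copy gives
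$$F_{\mathcal D}(\mu+\varepsilon\sigma)=\mathbb P\big(M'_{e_0}\le\mu+\varepsilon\sigma\mid\mathcal S\big)\ge\mathbb E\Big[\Phi\Big(\frac{\varepsilon}{2\sqrt{\widetilde V'}}\Big)\,\Big|\,\mathcal D\Big]-o_P(1).$$
Since $\widetilde V'$ is tight, this exceeds $1/2$ with probability tending to one. In the same way, $F_{\mathcal D}(\mu-\varepsilon\sigma)<1/2$. So the posterior median is $\mu+o_P(\sigma)$ on $\mathcal K$, and Lemma 7 shows that it attains (10).

*The case $c\le c_r$.* Here $V=\infty$, and we must show that the left side of (10) is zero. Any estimator at $c$ can be simulated at a parameter $c'>c_r$ by discarding observations. As $c'\downarrow c_r$, (4) and Lemma 1 show that $V$ tends to infinity in probability. The upper bound at $c'$ therefore tends to zero. ∎

Theorem 5 identifies $V$ as the factor by which the noise variance is multiplied at a missing entry. For $c>c_r$, let $\bar d=cq^2/F_{r+1}(cq)$ be the limiting average degree of the core. Then (4) reads
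$$\mathbb E\Big[\frac1{1+V}\,\Big|\,V<\infty\Big]=1-\frac{2r}{\bar d}.$$
The fraction of estimable entries thus jumps at $c_r$, from zero to about $56\%$ when $r=2$. Their precision, in contrast, grows continuously from zero.

## 7. Conclusion

We have determined the optimal small-noise error law for completing a Gaussian matrix of fixed rank from a linear number of random entries. For $c\ne c_r$, a fraction $\theta(c)$ of the entries can be estimated to the order of the noise, and the others cannot be estimated consistently. The variance is the limit of a monotone recursion on information matrices, and the posterior median attains it however slowly the noise decreases. The exact risk at a fixed positive noise level, and whether a polynomial-time estimator attains (10) under slowly decreasing noise, are left open.
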